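# A Sharp Cutoff for Stationary Infection Probabilities in Acyclic Trade Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Games of contagion on trade networks are solved by replacing a stochastic infection with its long-run probabilities. For acyclic networks, McAlister, Brunner, Galvin and Fefferman compute these by forward substitution. Their formula treats trading partners as independent, and the general error bounds for that approximation grow exponentially with time. We determine how far the formula can be trusted for the continuous-time process. Suppose that recovery rates lie in $[1,\Delta]$ and that no link between two players transmits at a rate above $h$. Run the substitution a second time, rounding every value below $Ch^{2/3}$ down to zero. We prove that each true stationary probability lies between $1-\varepsilon$ times the rounded value and the unrounded value. The constant $C$ depends only on $\varepsilon$ and $\Delta$, and not on the size, depth or shape of the network. The exponent $2/3$ is optimal: in some networks the formula gives every player a probability of order $h^{2/3}$, while the true probability decays exponentially with depth. The result yields a checkable condition under which a computed equilibrium is an approximate equilibrium of the stochastic game.

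**Highlights**

- With comparable recovery rates, two forward substitutions bracket the true infection probabilities of any acyclic trade network.
- In the worst case, the formula fails at prevalence of order $h^{2/3}$, where $h$ is the largest link rate.
- For large $N$, the highest epidemic threshold among infinite acyclic digraphs of out-degree $N$ is $1+\Theta(N^{-2/3})$.

## 1. Introduction

A stakeholder in the wildlife trade weighs the cost of biosecurity against the chance of holding infected stock. That chance depends on the choices of everyone upstream. McAlister et al. [1] model this feedback as a game on an acyclic network. Their best responses, equilibria and measures of spillover risk all come from one object, a vector of long-run infection probabilities found by forward substitution.

That vector is the limit of a deterministic recursion. Equation (2) of [1] replaces the probability that a supplier is infected, given that its customer is healthy, by the unconditional probability. This is the N-intertwined mean-field approximation [2], which also underlies earlier protection games on networks [3, 4]. Whether its fixed point describes the stochastic contagion is a separate question.

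The approximation is known to overestimate infection (see, e.g., [5]). In the other direction, the closest general result is due to Keliger and Ráth [6, Theorem 4.14]. They bound the error at time $t$ by $2te^{2\delta t}h$, where $h$ is the largest link rate and $\delta$ is the largest total incoming rate. This gives no information at stationarity.

Long-run results are available for graphs with a great deal of symmetry. Bramson, Durrett and Swindle [7] showed that the critical rate of the contact process on $\mathbb Z$ with range $N$ exceeds its mean-field value by an amount of order $N^{-2/3}$. Mean-field asymptotics are also known for oriented lattices of high dimension (e.g., [8]). A general trade network has no such geometry. It also has no local reservoirs, because an infection never returns to a player it has left.

Here we prove a stationary lower bound for all acyclic networks whose recovery rates are within a fixed factor of one another. To our knowledge, it is the first that approaches the mean-field value uniformly in depth and shape. The bound is forward substitution with a cutoff, in the spirit of Brunet and Derrida's treatment of travelling fronts [9]. The proof counts infection paths, following Griffeath [10], and uses a coupling due to Marton [11]. Its main new step divides relative entropy among supply routes in topological order. This reduces an arbitrary acyclic network to a single planar model, oriented percolation with randomly weakened layers. Hilário, Sá, Sanchis and Teixeira [12] proved that this model percolates, following work of Kesten, Sidoravicius and Vares [13].

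In Section 2 we describe the stochastic model. In Section 3 we prove the bound, using two lemmas established in the appendices. Section 4 applies it to equilibria, and Section 5 gives an example showing that the cutoff has the right order. We discuss uses and limitations in Section 6.

## 2. Stochastic Contagion in a Trade Network

The players are $1,\dots,n$, numbered from upstream to downstream. Vertex $0$ represents all environmental sources. Player $i$ has state $I_i\in\{0,1\}$, and $I_0\equiv1$. A healthy player $i$ becomes infected at rate $\sum_{j<i}s_{ij}I_j$, where $s_{ij}\ge0$. An infected player recovers at rate $f_i$. This is the model of [1] in the limit of small time steps. We assume
$$1\le f_i\le\Delta,\qquad s_{ij}\le h\quad(1\le j<i).\tag{1}$$
The environmental rates $s_{i0}$ and the total incoming rates are unrestricted.

We construct the process for all $t\in\mathbb R$ from independent Poisson processes. The *marks* of player $i$ are recoveries, at rate $f_i$, and arrows from each $j<i$, at rate $s_{ij}$. A player is infected when, since its last recovery, it has received an arrow from a vertex infected at that moment. Adding arrows or deleting recoveries can only increase infection. Square-integrable functions that are monotone in this sense are positively correlated, by the Harris inequality [14].

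The healthy state is reachable from every state, so the stationary law is unique. Write $p_i=\mathbb P(I_i(0)=1)$.

For $\rho\ge0$, *forward substitution with cutoff $\rho$* is defined by $p^\rho_0=1$ and
$$p_i^\rho=\left[\frac{\sum_{j<i}s_{ij}p_j^\rho}{f_i+\sum_{j<i}s_{ij}p_j^\rho}\right]_\rho,\qquad [z]_\rho=z\,\mathbf 1\{z\ge\rho\}.$$
The case $\rho=0$ is the vector $p^*$ of [1, Theorem 1]. It can differ from $p$ in very small networks. On the chain $0\to1\to2$ with all rates equal to one, $p_2^*=1/3$ and $p_2=3/10$.

## 3. True Stationary Probabilities of Infection

**Theorem 1.** *For every $\varepsilon\in(0,1)$ and $\Delta\ge1$ there is a constant $C=C(\varepsilon,\Delta)$ with the following property. In every acyclic network satisfying (1), and for every positive $\rho\ge Ch^{2/3}$,*
$$(1-\varepsilon)\,p_i^\rho\le p_i\le p_i^*\qquad(i=1,\dots,n).$$
*In particular, if every nonzero $p_j^*$ is at least $Ch^{2/3}$, then $(1-\varepsilon)p^*\le p\le p^*$.*

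### 3.1 Tracing infection upstream

For the lower bound we may assume $\rho<1$ and delete the players with $p_i^\rho=0$. Write $q=p^\rho$ on the remaining network, so that $q_0=1$ and $\rho\le q_i<1$ for $i\ge1$. Set
$$\lambda_i=\sum_j s_{ij}q_j=\frac{f_iq_i}{1-q_i},\qquad \pi_{ij}=\frac{s_{ij}q_j}{\lambda_i},\qquad g_{ij}=\frac{(1-q_i)q_j}{q_i}.$$
Then $\pi$ defines a Markov chain that moves upstream and is absorbed at $0$. Since $\lambda_i\ge\rho$,
$$s_{ij}g_{ij}=f_i\pi_{ij}\ \text{ for all }j,\qquad \pi_{ij}/q_j\le h/\rho\ \text{ for }j\ge1.\tag{2}$$
The normalized force of infection on player $i$ is
$$U_i(t)=\sum_j\pi_{ij}I_j(t)/q_j,$$
and we put $U_0\equiv1$.

A sum of $m\ge1$ independent exponential variables with rates in $[1,\Delta]$ has a log-concave density $k$ and a standard deviation $\varsigma\in[\sqrt m/\Delta,\sqrt m]$. Moreover,
$$k\le\frac1\varsigma\ \text{ everywhere},\qquad k\ge\frac1{40\varsigma}\ \text{ within }\varsigma/10\text{ of the mean}.\tag{3}$$
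The first bound is [15, Lemma 5.5]. For the second, standardize the variable. Each half-line has probability at least $1/e$ by [15, Lemma 5.4]. Thus $[0.1,10]$ and $[-10,-0.1]$ each have probability at least $1/e-0.1-0.01>1/4$. The density therefore exceeds $1/40$ somewhere in each interval, and it is unimodal.

Fix a player $v$ and an integer horizon $T$. A *route* is a sequence $\sigma=(v,x_1,\dots,x_m)$, of length $|\sigma|=m\le T$, that the chain stopped at $0$ follows with probability $\Pi(\sigma)>0$. Its last vertex is $e(\sigma)$, and $o=(v)$ is the trivial route. A route is *complete* if $|\sigma|=T$ or $e(\sigma)=0$. The letter $\gamma$ always denotes a complete route. We write $\tau\succ\sigma$ when $\tau$ properly extends $\sigma$, and $\Pi(\tau\mid\sigma)$ for the conditional probability.

Let $\mathcal F_1\subset\mathcal F_2\subset\cdots$ be $\sigma$-fields such that $\mathcal F_i$ contains the marks of players $j<i$ and is independent of the marks of $i$. We attach bounded nonnegative *inputs* to the complete routes.

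- If $e(\gamma)=0$, the input is a deterministic function $W_\gamma=y_\gamma$.
- If $e(\gamma)=i\ge1$, the inputs are $\mathcal F_i$-measurable processes $W_{\gamma j}$ for $j<i$, and $y_\gamma=\sum_j\pi_{ij}W_{\gamma j}$.

For every route $\sigma$ ending at a player $i$, define recursively
$$V_\sigma=\sum_j\pi_{ij}W_{\sigma j},\qquad W_\sigma(t)=\sum_{(j,r)}g_{ij}W_{\sigma j}(r).$$
The last sum runs over the arrows into $i$, from $j$ at time $r\le t$, since the last recovery of $i$ before $t$. Unfolding the recursion expresses $W_\sigma(t)$ as a weighted count of *chains*: sequences of arrows along which an infection would be carried downstream without meeting a recovery.

Let $k_i$ be the exponential density of rate $f_i$. Let $k_{\sigma\tau}$ be the convolution of the $k_x$ over the players $x$ that $\tau$ visits after $\sigma$, with the empty convolution a unit mass at zero. Put
$$\bar V_\sigma=\sum_\gamma\Pi(\gamma\mid\sigma)\,k_{\sigma\gamma}*y_\gamma .$$

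We use two kinds of input. For *unit* inputs, all equal to one, let $\langle Z\rangle=\mathbb EZ(0)$. For *localized* inputs, which vanish outside a fixed bounded interval, let $\langle Z\rangle=\int\mathbb EZ(t)\,dt$. In both cases set
$$B_\sigma=q_{e(\sigma)}\langle W_\sigma^2\rangle,\qquad B_\sigma^+=\sum_j\pi_{e(\sigma)j}\,q_j\langle W_{\sigma j}^2\rangle .$$

**Lemma 1 (Second moments).** *Let $\zeta=8\Delta h\sqrt T/\rho$. There are numbers $d_{\sigma\tau}\ge0$, independent of the inputs, with $\sum_{\tau\succ\sigma}d_{\sigma\tau}\le\zeta$, such that for every route $\sigma$ ending at a player $i$:*

*(a) $\mathbb E[W_\sigma\mid\mathcal F_i]=k_i*V_\sigma$ and $\mathbb EV_\sigma=\mathbb E\bar V_\sigma$;*

*(b) $B_\sigma\le(1-q_i)B_\sigma^++2q_i\langle V_\sigma^2\rangle$;*

*(c) $\langle(V_\sigma-\bar V_\sigma)^2\rangle\le\sum_{\tau\succ\sigma}d_{\sigma\tau}B_\tau$.*

The second lemma says that long lulls in the force of infection are unlikely at every depth.

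**Lemma 2 (Persistence).** *There are $\kappa\ge2$ and $c_0>0$, depending only on $\Delta$, with the following property. Put*
$$T_0=2\lceil\rho^{-1}\log(8\kappa)\rceil,\qquad \ell=\sqrt{T_0}/(20\Delta).$$
*For every $\eta>0$ there is an integer $R=R(\eta)$ such that, if $h\le c_0\rho^{3/2}$, then every vertex $j$ and every interval $J$ of length $R\ell$ satisfy*
$$\mathbb P\Big(\int_J\min(U_j,1)\,dt\le\ell/\kappa\Big)\le\eta .$$

### 3.2 Proof of Theorem 1

The upper bound is the known one. Stationarity and the Harris inequality give
$$f_ip_i=\sum_js_{ij}\mathbb E[(1-I_i)I_j]\le(1-p_i)\sum_js_{ij}p_j,$$
and induction on $i$ gives $p\le p^*$.

For the lower bound, fix $v$ and $\eta>0$, and suppose that $h\le c_0\rho^{3/2}$.

*Step 1: a trace soon meets the infection.* Independently of the marks, run the chain $X_0=v,X_1,\dots$ backward in time, with exponential holding times $E_m$ of rate $f_{X_m}$. After absorption it stays at $0$, with $f_0=1$. Put
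$$t_m=-(E_0+\dots+E_m),\qquad Y_m=\min(U_{X_m}(t_m),1),$$
and let $N$ be the first $m\ge1$ with $I_{X_m}(t_{m-1})=1$.

On $\{N>m\}$, the jump at time $t_m$ lands on an infected vertex with conditional probability $\sum_j\pi_{X_mj}I_j(t_m)\ge\rho Y_m$. Hence $\mathbb E\sum_{m<N}Y_m\le1/\rho$. With $M=R^2T_0$, it follows that
$$\mathbb E\sum_{m<N}Y_{m+M}\le M+1/\rho.\tag{4}$$

Now condition on the marks, the whole sequence $X$, and $E_0,\dots,E_m$. These determine whether $N>m$. By (3), the conditional density of $t_{m+M}$ is at least $1/(800\Delta R\ell)$ on the interval of length $R\ell$ centred at its mean. This interval and the vertex $X_{m+M}$ are independent of the marks. By Lemma 2, the conditional mean of $Y_{m+M}$ is therefore at least $\delta=1/(800\Delta R\kappa)$, except on an event of probability at most $\eta$.

Summing over $m<T$ and using (4) gives $T\delta\,(\mathbb P(N>T)-\eta)\le M+1/\rho$. We choose $T=\lceil(M+1/\rho)/(\delta\eta)\rceil$. Then
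$$\mathbb P(N>T)\le2\eta,\qquad T\le C_1(\eta,\Delta)/\rho .$$

Use this horizon with unit inputs. By (2), the expected weight of chains with a given route and given arrow times equals the probability density of the trace. The Mecke formula [14] thus identifies $\mathbb E[W_o(0);I_v(0)=0]$ as a probability in a modified configuration. It is the probability that $v$ is healthy after we add the arrows of the trace, up to the horizon, and delete the recoveries along it. If $N\le T$, this modification infects $v$. Consequently
$$\mathbb E[W_o(0);\,I_v(0)=0]\le2\eta.\tag{5}$$

*Step 2: the Laplace transform of the count.* Assume $\zeta\le1/4$. With unit inputs, $\bar V_\sigma=1$. Lemma 1 and induction from long routes to short ones give $B_\sigma\le4$ and $\operatorname{Var}V_\sigma\le4\zeta$. By Lemma 1(a) and stationarity, also $\operatorname{Cov}(W_\sigma,V_\sigma)\le4\zeta$.

For a count or input $W_\sigma$ with last vertex $i$, define $\phi_\sigma(\beta)=q_i^{-1}\mathbb E[1-e^{-\beta q_iW_\sigma}]$. We claim that
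$$\phi_\sigma(\beta)\ge\frac{\beta}{1+\beta}-4\zeta\beta^2\qquad(\beta>0).\tag{6}$$
For an input this follows from $(1-e^{-\beta q})/q\ge1-e^{-\beta}\ge\beta/(1+\beta)$.

For the inductive step, write $q=q_i$, $\beta'=(1-q)\beta$, $Z=\beta qW_\sigma$ and $Z_j=\beta'q_jW_{\sigma j}$. An arrow from $j$ raises $Z$ by $Z_j$, and a recovery resets it to zero. Stationarity gives
$$f_i\,\mathbb E[1-e^{-Z}]=\sum_js_{ij}\,\mathbb E[e^{-Z}(1-e^{-Z_j})].$$
Both $1-e^{-z}$ and $z-(1-e^{-z})$ are increasing for $z\ge0$. So, as in Newman [16], the Harris inequality gives
$$\operatorname{Cov}(1-e^{-Z},1-e^{-Z_j})\le\operatorname{Cov}(Z,Z_j).$$
Let $\phi=\phi_\sigma(\beta)$ and $\phi^+=\sum_j\pi_{ij}\phi_{\sigma j}(\beta')$. Dividing the stationarity equation by $\lambda_i$ yields
$$(1-q)\phi\ge(1-q\phi)\phi^+-4\zeta\beta^2q(1-q).$$
Hence $\phi\ge\Phi(\phi^+)-4\zeta\beta^2q$, where $\Phi(z)=z/(1-q+qz)$.

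On $[0,\infty)$ the function $\Phi$ is increasing with slope at most $1/(1-q)$. It maps $\beta'/(1+\beta')$ to $\beta/(1+\beta)$. The inductive hypothesis therefore gives
$$\Phi(\phi^+)\ge\frac\beta{1+\beta}-4\zeta\beta^2(1-q),$$
which proves (6).

*Step 3: choice of constants.* By (5) and (6),
$$p_v\ge\mathbb E[1-e^{-\beta q_vW_o}]-\beta q_v\mathbb E[W_o;I_v=0]\ge q_v\Big(\frac\beta{1+\beta}-4\zeta\beta^2-2\eta\beta\Big).$$
Take $\beta=3/\varepsilon$ and $\eta=\varepsilon/(6\beta)$. We have $\zeta\le8\Delta\sqrt{C_1}\,h\rho^{-3/2}$. For $C$ large, the condition $\rho\ge Ch^{2/3}$ thus ensures $h\le c_0\rho^{3/2}$, $\zeta\le1/4$ and $4\zeta\beta^2\le\varepsilon/3$. Then $p_v\ge(1-\varepsilon)q_v$. ∎

## 4. Equilibrium Results for the Stochastic Game

Each term of player $i$'s payoff in [1, equation (1)] involves a single infection state, either its own or a supplier's. At a strategy profile $X=(x_1,\dots,x_n)$, the true long-run payoff therefore has the form
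$$w_i(X)=\alpha_i(X)+\sum_{1\le j\le i}\beta_{ij}(X)\,p_j(X).$$
We call this the *stochastic game*. The *mean-field game*, which is the one solved in [1], has $p^*$ in place of $p$. Given $X$, define
$$S_i=\sup\sum_{1\le j\le i}|\beta_{ij}|\,p_j^*,\qquad D_i=\sup|\beta_{ii}|,$$
where the suprema run over the strategies of $i$ with the others held fixed. Thus $S_i$ measures how much of $i$'s expected payoff is at stake through infection.

**Theorem 2.** *Suppose that $f_i$ and $(s_{ij})_j$ depend only on $x_i$, and that (1) holds for all strategies with some $h>0$. Let $\rho=C(\varepsilon,\Delta)h^{2/3}$, and let $X$ be a profile at which every nonzero $p_j^*$ is at least $\rho$. If $X$ is a Nash equilibrium of either game, then in the other game no player $i$ can gain more than $2\varepsilon S_i+\rho D_i$ by deviating.*

*Proof.* At $X$ we have $p^\rho=p^*$. By Theorem 1, the two payoffs of $i$ differ by at most $\varepsilon S_i$.

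A deviation by $i$ changes no probability upstream of $i$. After the deviation, either $p_i^\rho=p_i^*$ or $p_i\le p_i^*<\rho$. So the two payoffs then differ by at most $\varepsilon S_i+\rho D_i$. Adding the two errors proves the claim. ∎

The condition on $p^*$ has to be checked only at the computed equilibrium.

## 5. A Tiered Example

Fix $N\ge1$ and put
$$\rho=N^{-2/3}/106,\qquad \lambda=1/(1-\rho).$$
Arrange the players in tiers $0,\dots,D$ of size $N$, all with recovery rate one. Tier $0$ is infected from the environment at rate $\lambda\rho$. Every other player buys from each member of the preceding tier, with link rate $h=\lambda/N$.

**Theorem 3.** *In this network $p_v^*=\rho\ge h^{2/3}/107$ for every player $v$. For fixed $N$, the true probability $p_v$ in tier $D$ tends to zero exponentially as $D\to\infty$. Hence Theorem 1 is false with $C=1/107$, for every $\varepsilon<1$ and for arbitrarily small $h$.*

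*Proof.* The claim about $p^*$ follows from $\lambda\rho/(1+\lambda\rho)=\rho$ and $106\lambda^{2/3}\le107$.

Fix $v$ in tier $D$. Say that player $i$ is *reached* at time $t$ if an infection of $i$ at time $-t$ would be carried to $v$ at time $0$. Let $Z_d(t)$ count the reached players $d$ tiers upstream of $v$, and put $m_d=\mathbb E\int_0^\infty Z_d\,dt$. This number does not depend on $D\ge d$. Counting arrows into reached players gives
$$m_0=1,\qquad m_{d+1+d'}\le\lambda m_dm_{d'},\qquad p_v\le\lambda\rho\,m_D.$$
It suffices to find one $d$ with $\lambda m_d<1$. Suppose there is none, so that $m_d\ge1/2$ for all $d$.

Let $T=\lceil51N^{2/3}\rceil$. Then $\rho(T+1)\le1/2$, so $\lambda^{T+1}\le2$. Take $d\le T$. Given $Z_d$, each player in the next tier upstream is reached with a probability $\chi(t)$ that solves
$$\chi'=u(1-\chi)-\chi,\qquad \chi(0)=0,\qquad u=\lambda Z_d/N.$$
Integrating gives $\int\chi=\int u-\int u\chi$. Multiplying by $\chi$ before integrating gives $\int u\chi\ge\int\chi^2$. Therefore
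$$m_{d+1}\le\lambda m_d-N\,\mathbb E\int\chi^2 .\tag{7}$$

We bound the last term from below. Counting chains shows that $N\mathbb E\chi=\mathbb EZ_{d+1}$ is at most $\lambda^{d+1}$ times the Gamma$(d+2,1)$ density. Let $J$ be the interval of length $8\sqrt{d+2}$ centred at $d+2$. Chebyshev's inequality gives
$$N\,\mathbb E\int_J\chi\ge\tfrac12-\tfrac2{16}=\tfrac38 .$$
Next apply the upper bound of Theorem 1 with the tier $d$ steps upstream held permanently infected. This gives
$$\mathbb P(Z_d\not\equiv0)\le\Big(\sum_{k=0}^d\lambda^{-k}\Big)^{-1}\le\frac2{d+1}.$$
By the Cauchy–Schwarz inequality,
$$N\,\mathbb E\int\chi^2\ge\frac{(3/8)^2}{N\,|J|\,\mathbb P(Z_d\not\equiv0)}\ge\frac{\sqrt d}{120N}.$$
Divide (7) by $\lambda^{d+1}$ and sum over $d\le T$. We obtain $0\le1-T^{3/2}/(360N)$, which is false because $51^{3/2}>360$. ∎

Theorems 1 and 3 also identify the highest possible epidemic threshold. Consider an infinite digraph with no directed cycles and all out-degrees equal to $N$. Let each infected vertex recover at rate one and infect each out-neighbour at rate $\lambda/N$. The threshold is the infimum of the $\lambda$ for which an infection started at a given vertex survives forever with positive probability. Let $\lambda_N$ be its supremum over all such digraphs and starting vertices.

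**Corollary.** *There is an absolute constant $C'$ such that, for all large $N$,*
$$1+N^{-2/3}/106\le\lambda_N\le1+C'N^{-2/3}.$$

*Proof.* On the infinite tiered graph, the proof of Theorem 3 gives $\sum_dm_d<\infty$. The infection dies out, which gives the lower bound.

For the upper bound, let $C=C(1/2,1)$ and take $N$ so large that $\lambda=1+4CN^{-2/3}\le2$. Choose a finite set $S$ containing the starting vertex $v$. Regard out-neighbours as suppliers, and regard the vertices outside $S$ as the environment. By time reversal, $p_v$ is the probability that the infection from $v$ ever leaves $S$.

Induction gives $p^*\ge1-1/\lambda\ge C(2/N)^{2/3}$. Hence $p_v\ge(1-1/\lambda)/2$ for every $S$. With at least this probability infinitely many vertices are infected. Only finitely many are infected in finite time, so the infection then survives. ∎

## 6. Discussion and Applications

Theorem 1 turns forward substitution into a statement about the stochastic contagion. When the runs with and without the cutoff are close at a player, they determine its true risk up to a small relative error. The network need not have tiers. It may contain hubs, shortcuts and shared suppliers, and its members may invest very differently in biosecurity.

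The failure in Theorem 3 occurs at low prevalence, which is the regime that successful biosecurity aims for. It can change decisions. Suppose that each player in that example loses one unit per unit time while infected. Suppose also that it can insure against this loss at price $\rho/2$ per unit time, without changing any rate. In the mean-field game everyone insures. In the stochastic game no sufficiently deep player does.

Acyclicity cannot be dropped. Take $N$ players with unit recovery rates who all infect one another at rate $2/(N-1)$. As the environmental rate tends to zero, the true probabilities tend to zero. The mean-field probabilities remain above $1/2$, however large $N$ is.

The results have several limits. They concern continuous time and recovery rates within a fixed ratio. The constant $C$ is not explicit, and the proof makes no attempt to keep it small. The cutoff is sharp in the worst case, so particular networks may be described accurately well below it. Finally, Theorem 2 compares equilibria but does not establish their existence or uniqueness.

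## Appendix A. The Second Moment Lemma

We begin with a bound on how often two routes meet. Let $X,X'$ be independent copies of the chain $\pi$, started at the same player. For every nonincreasing $w\ge0$,
$$\mathbb E\sum_{m,m'\ge1}\frac{w(\max(m,m'))}{q_{X_m}}\,\mathbf 1\{X_m=X'_{m'}\ne0\}\le\frac{2h}\rho\sum_{m\ge1}w(m).\tag{8}$$
To see this, reveal the chains one step at a time, always moving the one at the larger vertex and breaking ties arbitrarily. The first chain to reach a common vertex waits there until the other arrives. Every term is therefore created by a move onto the other chain's current position. By (2), the $m$th move of either chain contributes at most $w(m)h/\rho$ in conditional expectation.

*Proof of Lemma 1.* Induction along routes shows that the counts have finite moments, which decay exponentially in time for localized inputs. Condition on $\mathcal F_i$. By (2),
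$$dW_\sigma=f_i(V_\sigma-W_\sigma)\,dt+dM_\sigma,$$
where $M_\sigma$ is a martingale whose predictable quadratic variation has rate
$$f_i\Big(W_\sigma^2+\sum_j\pi_{ij}g_{ij}W_{\sigma j}^2\Big).$$
Thus $W_\sigma=k_i*V_\sigma+f_i^{-1}k_i*dM_\sigma$. Iterating gives
$$V_\sigma-\bar V_\sigma=\sum_{\tau\succ\sigma,\ e(\tau)\ge1}\frac{\Pi(\tau\mid\sigma)}{f_{e(\tau)}}\,k_{\sigma\tau}*dM_\tau .\tag{9}$$
This proves (a).

The drift of $W_\sigma^2$ averages to zero under $\langle\cdot\rangle$, so
$$B_\sigma=(1-q_i)B_\sigma^++2q_i\langle W_\sigma V_\sigma\rangle.$$
By (a) and Cauchy–Schwarz, $\langle W_\sigma V_\sigma\rangle\le\langle V_\sigma^2\rangle$. This proves (b). The same identity gives $(1-q_i)B^+_\sigma\le B_\sigma$. Hence the averaged quadratic variation rate of $M_\sigma$ is at most $2f_iB_\sigma/q_i$.

Terms of (9) that end at different players are orthogonal. Indeed, a term ending at $x$ has mean zero given $\mathcal F_x$, and terms ending upstream of $x$ are $\mathcal F_x$-measurable.

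Suppose that $\tau$ and $\tau'$ both end at $x$, respectively $m$ and $m'$ steps after $\sigma$. The martingale isometry and (3) give
$$f_x^{-2}\big\langle(k_{\sigma\tau}*dM_\tau)(k_{\sigma\tau'}*dM_{\tau'})\big\rangle\le\frac{B_\tau+B_{\tau'}}{q_x}\int k_{\sigma\tau}k_{\sigma\tau'}\le\frac{\Delta(B_\tau+B_{\tau'})}{q_x\sqrt{\max(m,m')}}.$$
By symmetry, (c) holds with
$$d_{\sigma\tau}=2\Delta\sum_{\tau'\succ\sigma,\ e(\tau')=x}\frac{\Pi(\tau\mid\sigma)\,\Pi(\tau'\mid\sigma)}{q_x\sqrt{\max(m,m')}}$$
when $e(\tau)=x\ge1$, and $d_{\sigma\tau}=0$ otherwise. Applying (8) with $w(m)=m^{-1/2}\mathbf 1\{m\le T\}$ gives $\sum_\tau d_{\sigma\tau}\le\zeta$. ∎

## Appendix B. The Persistence Lemma

On $\mathbb Z\times\{0,1,\dots\}$, draw edges from $(a,m)$ to $(a,m+1)$ and $(a+1,m+1)$. We use the following result [12, Theorem 8.2], which is also restated in [17].

> There are $r_0,\delta_0\in(0,1)$ with the following property. Let $\xi_0,\xi_1,\dots$ be independent, with $\mathbb P(\xi_m\ge k)=\delta_0^k$ for integers $k\ge0$. Given $\xi$, open the edges leaving level $m$ independently with probability $r_0^{\xi_m+1}$. Then, with positive probability, an infinite open path starts at the origin.

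*Proof of Lemma 2.* We may take $r_0\ge1/2$. Choose $K$ and $\nu\ge1$ so that $1-e^{-K}=\sqrt{r_0}$ and $r_0^{\nu/2}\le\delta_0$. Set
$$c_1=\frac1{3200\Delta},\qquad\kappa=\frac{160\nu K}{c_1^2}.$$
The horizon throughout is $T=T_0$. We choose $c_0$ so that $h\le c_0\rho^{3/2}$ implies
$$80e^{2\Delta}\kappa^2\zeta\le1.\tag{10}$$

*Step 1: the inductive statement.* For finite $A\subset\mathbb Z$, let $e^{-\psi_\xi(A)}$ be the probability, given $\xi$, that no infinite open path starts in $A\times\{0\}$. Put $\psi=\mathbb E\psi_\xi$.

Let $A_r$ be the set reached from $A$ in one step when edges are open with probability $r$. Define
$$\mathcal T_rF(A)=-\log\mathbb Ee^{-F(A_r)}.$$
This operator is increasing and concave in $F$. We have
$$\psi(A)\le\kappa|A|,\qquad\psi\le\mathbb E\,\mathcal T_{r_0^{\xi_0+1}}\psi,\qquad\lim_{R\to\infty}\psi(\{1,\dots,R\})=\infty.\tag{11}$$
The first bound holds because all edges leaving $A$ are closed with probability at least $e^{-2K|A|}$. The second follows from conditioning on the first step and applying Jensen's inequality to the later layers. For the third, take any $\xi$ in which the origin percolates with positive probability. By ergodicity under horizontal shifts, some site $(a,0)$ with $a\ge1$ almost surely percolates. So $\psi_\xi(\{1,\dots,R\})\uparrow\infty$ on a set of $\xi$ of positive measure, and monotone convergence applies.

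Let $J_a=[a\ell,(a+1)\ell)$, and define
$$L_j(J)=\frac1\ell\int_J\min(U_j,1)\,dt,\qquad F_j(A)=-\log\mathbb E\exp\Big(-\kappa\sum_{a\in A}L_j(J_a)\Big).$$
We will prove that $F_j\ge\psi$ for every vertex $j$. This suffices. By stationarity and Markov's inequality, the probability in Lemma 2 is then at most $e^{1-\psi(\{1,\dots,R\})}$, which tends to zero.

For the environment, $F_0(A)=\kappa|A|\ge\psi(A)$. Fix a player $v$, and assume the claim for all $j<v$.

*Step 2: selecting routes.* For a nonnegative vector $m=(m_\gamma)$, put $m_\sigma=\sum_\gamma\Pi(\gamma\mid\sigma)m_\gamma$. Let $\Gamma_\sigma=2$ if $|\sigma|\le T/2$, and $\Gamma_\sigma=\kappa$ otherwise. For $e(\sigma)=i\ge1$, define linear forms in $m$ recursively by
$$\hat V_\sigma=2\Gamma_\sigma m_\sigma+2\sum_{\tau\succ\sigma}d_{\sigma\tau}\hat B_\tau,\qquad\hat B_\sigma=(1-q_i)\hat B_\sigma^++2q_i\hat V_\sigma.$$
Here $\hat B_\sigma^+=\sum_j\pi_{ij}\hat B_{\sigma j}$ if $\sigma$ is incomplete. For complete routes, set $\hat B_\gamma^+=\kappa m_\gamma$ if $e(\gamma)\ge1$, and $\hat B_\gamma=m_\gamma$ if $e(\gamma)=0$.

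With $G(x)=\sum_{e(\sigma)=x}\Pi(\sigma)$, put
$$\Lambda(m)=\frac{\hat B_o^++\hat V_o}4+\frac{2\kappa e^{2\Delta}}\ell\sum_{1\le x<v}\frac{G(x)}{q_x}\sum_{e(\sigma)=x}\Pi(\sigma)\hat B_\sigma .$$

We evaluate these forms at $m\equiv1$. Induction using (10) gives $\hat B_\sigma,\hat B_\sigma^+\le8\kappa$. For $|\sigma|\le T/2$ it follows that $\hat V_\sigma\le5$, and hence
$$(\hat B_\sigma-10)_+\le(1-\rho)(\hat B_\sigma^+-10)_+.$$
Therefore $\hat B_o^+\le10+8\kappa(1-\rho)^{T/2}\le11$. By (8), $\sum_{1\le x<v}G(x)^2/q_x\le2hT/\rho$. So the second term of $\Lambda(1)$ is at most $80e^{2\Delta}\kappa^2\zeta\le1$. Altogether $\Lambda(1)\le5$.

Write $\Lambda(m)=\sum_\gamma\Pi(\gamma)\Lambda_\gamma m_\gamma$, where $\Lambda_\gamma\ge0$. Call $\gamma$ *good* if $\Lambda_\gamma\le10$. By Markov's inequality, the good routes have probability at least $1/2$.

List the good routes as $\gamma_1,\gamma_2,\dots$, so that $e_k=e(\gamma_k)$ is nondecreasing. Let $u_k$ be the probability of $\{\gamma_1,\dots,\gamma_k\}$ conditional on the route being good, with $u_0=0$. Define
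$$b_k=u_k^\nu-u_{k-1}^\nu,\qquad\theta_{\gamma_k}=u_k^\nu,\qquad\Theta_x=\sum_{k:\,e_k\le x}b_k,$$
and put $\theta_\gamma=0$ for all other complete routes. Then $\sum_kb_k=1$, and
$$b_ku_k\le2\nu\,\theta_{\gamma_k}\Pi(\gamma_k),\qquad\theta_\gamma\le\Theta_x\ \text{ whenever }\gamma\text{ visits }x.\tag{12}$$
The first inequality is the mean value theorem. The second holds because a route through $x$ ends at a vertex no larger than $x$.

*Step 3: a tilted law and a coupling.* Fix a nonempty finite $A$. Let $Q$ be the law on marks with density proportional to $\exp(-\kappa\sum_{a\in A}L_v(J_a))$. By the chain rule, its relative entropy is $\sum_xH_x$, where $H_x$ is the mean conditional relative entropy of the marks of $x$ given those upstream. Consequently
$$F_v(A)=\mathcal E+\sum_kb_k\sum_{x<e_k}H_x,\qquad\text{where}\quad\mathcal E=\kappa\,\mathbb E_Q\sum_{a\in A}L_v(J_a)+\sum_x\Theta_xH_x.\tag{13}$$

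Let $A^+=A\cup(A+1)$, and let $\mu_\gamma$ be the mean of $k_{o\gamma}$. Choose an integer $M$ such that $[-M,M)$ contains all the windows $J_a$ and $J_a-\mu_\gamma$ for $a\in A^+$. Cut each player's time axis into $(-\infty,-M)$, the unit intervals of $[-M,M)$, and $[M,\infty)$. Order these *slots* first by player and then by time.

We construct $\omega\sim Q$ and $\omega'\sim\mathbb P$ slot by slot, as in [11]. Let $\varphi$ be the conditional density under $Q$ of the next slot, given the earlier slots of $\omega$. Draw this slot of $\omega'$ afresh from its Poisson law, and copy it into $\omega$ with probability $\min(1,\varphi)$. Otherwise call the slot *spoiled*, and draw the slot of $\omega$ from the density proportional to $(\varphi-1)_+$.

Given the earlier slots and the fresh draw, the slot is spoiled with probability $D=(1-\varphi)_+$. Since $(1-z)_+^2\le2(z\log z-z+1)$,
$$\sum_{\text{slots of }x}\mathbb ED^2\le2H_x.\tag{14}$$

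In Steps 3 to 5, the quantities $I,U,L$ are computed from $\omega$, while the chains use the marks $\omega'$. We let $\mathcal F_i$ be generated by the construction at players $j<i$. It is independent of the $\omega'$-marks of $i$, so Lemma 1 applies.

We now choose the inputs. For $i=e(\gamma)$ and $a\in A^+$, write $L=L_i(J_a-\mu_\gamma)$ and $z_{\gamma a}=1-e^{-\kappa L}$. Define
$$y_\gamma=\theta_\gamma\,\frac{z_{\gamma a}}L\,\min(U_i,1)\quad\text{on }J_a-\mu_\gamma,$$
and $y_\gamma=0$ outside these windows. If $i\ge1$, set $W_{\gamma j}=y_\gamma I_j/(q_jU_i)$. Throughout, $0/0=0$.

Then $y_\gamma\le\kappa\theta_\gamma$ and $q_jW_{\gamma j}\le\kappa\theta_\gamma$. The integral of $y_\gamma$ over each window is at most $\theta_\gamma\ell$, and $y_\gamma\le\theta_\gamma$ if $i=0$. From now on take
$$m_\gamma=\langle y_\gamma\rangle=\ell\,\theta_\gamma\sum_{a\in A^+}\mathbb E_Qz_{\gamma a}.$$

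If $|\sigma|\le T/2$ and $e(\gamma)\ge1$, unimodality and (3) give
$$k_{\sigma\gamma}*y_\gamma\le\theta_\gamma(1+3\ell\|k_{\sigma\gamma}\|_\infty)\le2\theta_\gamma.$$
Let $\theta_\sigma$ be the largest $\theta_\gamma$ over the complete routes beginning with $\sigma$. In all cases $\bar V_\sigma\le\Gamma_\sigma\theta_\sigma$, so $\langle\bar V_\sigma^2\rangle\le\Gamma_\sigma\theta_\sigma m_\sigma$. Lemma 1 and induction now yield
$$B_\sigma\le\theta_\sigma\hat B_\sigma,\qquad B_\sigma^+\le\theta_\sigma\hat B_\sigma^+,\qquad\langle V_\sigma^2\rangle\le\theta_\sigma\hat V_\sigma.\tag{15}$$

*Step 4: many chains arrive.* Let $J_A=\bigcup_{a\in A}J_a$. We claim that
$$\mathbb E\int_{J_A}V_o\ge c_1m_o.\tag{16}$$
By Lemma 1(a), it is enough to show that $\int_{J_A}k_{o\gamma}*y_\gamma\ge c_1\int y_\gamma$ for each $\gamma$.

Suppose that $e(\gamma)\ge1$. By (3), $k_{o\gamma}\ge1/(40\sqrt T)$ within $2\ell$ of $\mu_\gamma$. Each point of an input window is therefore carried into $J_A$ with probability at least $\ell/(40\sqrt T)=4c_1$.

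Suppose instead that $e(\gamma)=0$. Then $y_\gamma$ is constant on at most $2|A|$ windows. The travel time lies within $\ell/2$ of its mean with probability at least $4c_1$, either by (3) or because it is zero. On that event, at least half of each window indexed by $A$ is carried into $J_A$. This proves (16).

*Step 5: every chain signals infection or meets a spoiled slot.* Call a chain counted by $V_o(t)$ *intact* if it meets no spoiled slot. An intact chain is also a chain of $\omega$, and it starts at a vertex infected in $\omega$. So the intact part of $V_o$ is at most $\sum_j\pi_{vj}W_{oj}I_j$. For every $\alpha>0$, this is bounded by each of
$$\alpha U_v+\frac1{4\alpha}\sum_j\pi_{vj}q_jW_{oj}^2\qquad\text{and}\qquad\alpha+\frac{V_o^2}{4\alpha}.$$
By (15), the intact chains contribute to (16) at most
$$\alpha\ell\,\mathbb E_Q\sum_{a\in A}L_v(J_a)+\frac{\hat B_o^++\hat V_o}{4\alpha}.\tag{17}$$

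Every other contributing chain meets a spoiled unit slot $[r,r+1)$ of some player $x<v$. For $e(\sigma)=x$, let $\tilde W_\sigma(r)$ be $W_\sigma(r)$ plus the weight brought by arrows during this slot. Given the construction through this slot, that weight remains at $x$ after time $r$ for a mean time of at most $1+1/f_x\le2$. By the linear relation in Lemma 1(a), each unit of $\int W_\sigma$ contributes on average $\Pi(\sigma)$ to $\int V_o$.

The contribution charged to this slot is therefore at most
$$2\,\mathbb E\Big[D\sum_{e(\sigma)=x}\Pi(\sigma)\tilde W_\sigma(r)\Big]\le\frac{\alpha\ell\Theta_x}{2\kappa}\,\mathbb ED^2+\frac{2\kappa G(x)}{\alpha\ell\Theta_x}\sum_{e(\sigma)=x}\Pi(\sigma)\,\mathbb E\tilde W_\sigma(r)^2 .$$
Players with $\Theta_x=0$ carry no weight, by (12), and are omitted.

With probability at least $e^{-2\Delta}$, independently of $\tilde W_\sigma(r)$, the marks $\omega'$ have no recovery at $x$ in $[r,r+2)$. In that case $W_\sigma\ge\tilde W_\sigma(r)$ on $[r+1,r+2)$. Using (12) and (15), we obtain
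$$\sum_r\mathbb E\tilde W_\sigma(r)^2\le e^{2\Delta}B_\sigma/q_x\le e^{2\Delta}\Theta_x\hat B_\sigma/q_x.$$

Now sum over the slots, apply (14), and add (17). Together with (16), this gives
$$c_1m_o\le\frac{\alpha\ell}\kappa\,\mathcal E+\frac{\Lambda(m)}\alpha.$$
The vector $m$ is supported on good routes, so $\Lambda(m)\le10m_o$. Taking $\alpha=20/c_1$ and using (12) gives
$$\mathcal E\ge\frac{c_1^2\kappa}{40}\,\frac{m_o}\ell\ge2K\sum_kb_ku_k\sum_{a\in A^+}\mathbb E_Qz_{\gamma_ka}.\tag{18}$$

*Step 6: comparison with percolation.* The variables $z_{\gamma_ka}$ depend only on the marks of players $x<e_k$. For any bounded function $Z$ of those marks, the Gibbs variational inequality states that
$$\mathbb E_QZ+\sum_{x<e_k}H_x\ge-\log\mathbb Ee^{-Z},$$
where $\mathbb E$ again refers to the original law. Combining this with (13) and (18),
$$F_v(A)\ge-\sum_kb_k\log\mathbb E\exp\Big(-2Ku_k\sum_{a\in A^+}z_{\gamma_ka}\Big).$$

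For $k\ge1$ put $r_k=\sqrt{r_0}\,u_k$. If $z=1-e^{-\kappa L}$, convexity gives
$$e^{-Ku_kz}\le1-r_kz=1-r_k+r_ke^{-\kappa L}.$$
Each $a\in A^+$ receives at most two edges from $A$. Apply this bound once for each edge and expand the product. By stationarity, the $k$th expectation above is at most $\mathbb Ee^{-F_{e_k}(A_{r_k})}$. Since $e_k<v$, the inductive hypothesis gives
$$F_v(A)\ge\sum_kb_k\,\mathcal T_{r_k}\psi(A).$$

Finally, $\sum_{k:\,u_k<u}b_k\le u^\nu$ for every $u>0$. For each integer $d\ge1$ we thus have
$$\sum_{k:\,r_k<r_0^d}b_k\le r_0^{\nu(d-1/2)}\le\delta_0^d=\mathbb P\big(r_0^{\xi_0+1}<r_0^d\big).$$
So the variable that equals $r_k$ with probability $b_k$ stochastically dominates $r_0^{\xi_0+1}$. Because $\psi$ increases with $A$, the quantity $\mathcal T_r\psi$ increases with $r$. By (11),
$$F_v\ge\mathbb E\,\mathcal T_{r_0^{\xi_0+1}}\psi\ge\psi .$$
This completes the induction. ∎
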